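# The Length of the Random Key in Secure Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much private randomness the sender needs in secure index coding with independent uniform messages. We construct a fixed instance in which, for $n$-bit messages and error and leakage at most a sufficiently small $\epsilon$, the least key entropy is $\Theta(\min\{n,\sqrt{n\log(1/\epsilon)}\})$, however long the broadcast is. This is the largest possible order for an instance that has a zero-error, perfectly secure code for one-bit messages. We deduce that a randomised secure index code can exist when no deterministic one exists over any common alphabet, which answers a question of Ong, Vellambi, Yeoh, Kliewer, and Yuan. In a second instance, with bit-string messages, zero error and perfect secrecy are attainable with three-sided dice but not with any fixed number of fair coins.

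## I. Introduction

Reductions between coding problems let results for one be carried over to the other. Ong, Vellambi, Kliewer, and Yeoh [1] extended the equivalence between network and index coding [2] to networks with eavesdroppers and the secure index-coding model of Dau, Skachek, and Chee [3]. Since secure network codes may have to be randomised [4], their model gives the index-coding sender a private random key of unspecified rate. Their translation from networks never uses this key, because it turns the network's keys into additional messages. We ask how long the sender's key must be.

No receiver knows the key, and to our knowledge no instance was known to need one. Ong et al. [5] asked whether such an instance exists. They showed that keys are useless for linear codes, for an eavesdropper that may know any $t$ messages, and for an eavesdropper with one possible side-information set. Private randomness is also unnecessary for linear codes in the shared-key model of [6], and does not enlarge the rate region of private index coding [7]. The converse bounds in [8] are formulated for deterministic encoders.

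In this paper, we prove the following for independent uniform messages.

- One instance needs a key of order $n$ bits for zero error and perfect secrecy, and of order $\min\{n,\sqrt{n\log(1/\epsilon)}\}$ for small error and leakage $\epsilon$ (Theorem 1). Deterministic codes therefore achieve no positive symmetric rate, even with vanishing error and leakage.
- For bit-string messages, zero error and perfect secrecy can require a uniform key whose alphabet size is divisible by $3^n$ (Theorem 2).
- The bounds on key entropy persist in the narrower model of [5], which protects messages individually (Theorem 3). This settles the question asked there.
- For every instance, a key of vanishing rate suffices for vanishing error and leakage. No key is needed if only the error and the leakage *rate* must vanish (Theorem 4).

The closest analogue of the square-root term is in uniform compression. A compressed non-uniform source is not close to uniform [9], and Chou, Vellambi, Bloch, and Kliewer [10] showed that a shared seed of $\omega(\sqrt n)$ bits is necessary and sufficient to make it so. There, the non-uniformity is given. Here, the decoding and secrecy requirements must force it on every code. We do this by forcing a Boolean-ring structure on the message alphabets, in a way that survives small errors. The method builds on the recovery of groups from dependence constraints [11], [12], and of their endomorphisms [13].

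## II. Problem Definition and Notation

Logarithms are binary, and $h$ is the binary entropy function. For $a,b\in\mathbb F_2^n$, $|a|$ is the Hamming weight and $a\circ b$ is the coordinatewise product.

### A. Secure index coding

*1) Instances:* A sender holds independent messages $X_i$, $i\in\mathcal S$, each uniform on a finite alphabet $\mathcal X_i$. Each receiver knows some messages and wants others. Each eavesdropper $r\in\mathcal R$ knows $X_{\mathcal B_r}$ and targets $X_{\mathcal A_r}$, where $\mathcal A_r\cap\mathcal B_r=\emptyset$. We write $X=X_{\mathcal S}$ and $\kappa=2(|\mathcal R|+1)$.

*2) Codes:* The broadcast $X_{\rm b}$ is a function of $X$ and a finite-valued key $Z$. The key is independent of $X$ and known only to the sender. The code is *deterministic* if $Z$ is constant. Its *length* is the logarithm of the size of the broadcast alphabet. Its *error* is the probability that some receiver decodes wrongly. Its *leakage* is
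$$\max_r I(X_{\mathcal A_r};X_{\rm b},X_{\mathcal B_r}).$$
An *$\epsilon$-code* has error and leakage at most $\epsilon$. The secure codes of [1], [5] are $0$-codes.

### B. Posteriors

Let $Y$ have a law $\mu$ on $\prod_i\mathcal X_i$. Let $\mathrm{err}(\mu)$ be the least error when the receivers guess their wanted components of $Y$ from their side information alone. Put
$$L_r(\mu)=\log|\mathcal X_{\mathcal A_r}|-H(Y_{\mathcal A_r}\mid Y_{\mathcal B_r}).$$
This is the relative entropy of the law of $(Y_{\mathcal A_r},Y_{\mathcal B_r})$ from the product of the uniform law and the law of $Y_{\mathcal B_r}$. We call $\mu$ a *$\delta$-model* if $\mathrm{err}(\mu)\le\delta$ and, for every $r$, these two laws are within total variation $\delta$.

Let $\mu_\sigma$ be the law of $X$ given $X_{\rm b}=\sigma$. For an $\epsilon$-code, $\mathrm{err}(\mu_\sigma)$ and each $L_r(\mu_\sigma)$ have mean at most $\epsilon$. By Markov's inequality, with probability at least $1/2$,
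$$\mathrm{err}(\mu_\sigma)\le\kappa\epsilon,\qquad L_r(\mu_\sigma)\le\kappa\epsilon\quad(r\in\mathcal R).\tag{1}$$
By Pinsker's inequality, such a $\mu_\sigma$ is a $\sqrt{\kappa\epsilon}$-model.

### C. Approximate relations

Let $\delta\ge0$ be below a small absolute constant. Constants in $O(\delta)$ are absolute, and *almost all* means all but an $O(\delta)$ fraction.

- $U\approx V$ means $\Pr(U\ne V)=O(\delta)$. We write $U\preceq V$ if $U\approx g(V)$ for some function $g$, and $U\equiv V$ if also $V\preceq U$.
- $U$ is *almost uniform* if it is within total variation $O(\delta)$ of uniform on its alphabet. It is *free of* $V$ if $(U,V)$ is within $O(\delta)$ of the product of the uniform law and the law of $V$.
- Given boundedly many non-negative functions of mean $O(\delta)$, a *typical* point is one where all are $O(\delta)$. One exists, by averaging their sum.
- A *near-bijection* $\Omega\to\Omega'$ is a map that is injective on a subset of size $(1-O(\delta))\max\{|\Omega|,|\Omega'|\}$. It has a near-inverse. Applying it to a component of an almost uniform tuple gives an equivalent almost uniform tuple.

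We use four facts.

**(F1)** If $U$ and $V$ are each almost uniform, $V\approx g(U)$, and $U\approx g'(V)$, then $g$ is a near-bijection. Indeed, it is injective where $g'g$ is the identity.

**(F2)** If $N$ is free of $(U,V)$ and $U\preceq(N,V)$, then $U\preceq V$. To see this, fix a typical value of $N$.

**(F3)** A polynomial identity of degree at most two over $\mathbb F_2$ that holds at almost all points holds everywhere. This is because a non-zero function of that degree is non-zero on at least a quarter of the points.

**(F4)** Let $g_1,g_2,g_3$ be maps between two finite $\mathbb F_2$-spaces, with $g_1(a)+g_2(b)=g_3(a+b)$ outside a fraction $\eta$ of pairs. Then there are a linear map $D$ and constants $c_1+c_2=c_3$ such that $g_j=D+c_j$ outside an $O(\eta)$ fraction of points.

For $g_1=g_2=g_3$, (F4) is the linearity test of Blum, Luby, and Rubinfeld [14], with $c_j=0$. The general case follows by applying that test to $a\mapsto g_3(a+a_0+b_0)+g_1(a_0)+g_2(b_0)$, for $a_0,b_0$ at which the failure fraction is $O(\eta)$.

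## III. An Instance That Requires a Random Key

Consider the following spaces of Boolean functions of $x,y,z,s,t\in\mathbb F_2$:
$$\mathcal L=\langle x,y,z\rangle,\qquad \mathcal F=\langle x,y,z,xy,xz,yz\rangle,\qquad \mathcal V=\mathcal F\oplus\langle s,t\rangle .$$
Since $x^2=x$, products of two elements of $\mathcal L$ lie in $\mathcal F$.

**The instance $I_0$:** There are 256 messages, indexed by the non-zero elements of $\mathcal V$ and one further symbol $w$.

- (R1) For distinct non-zero $f,g\in\mathcal V$, a receiver knows $f,g$ and wants $f+g$.
- (R2) For distinct non-zero $l,m\in\mathcal L$, a receiver knows $l,m$ and wants $lm$.
- (R3) For each ordered basis $(l,m,m')$ of $\mathcal L$, a receiver knows $l$ and $m'+l(m+m')$, and wants $lm$.
- (R4) One receiver knows $x,xy,w$ and wants $y$.
- (E1) Any five elements of $\mathcal V$ that define a bijection of $\mathbb F_2^5$ are jointly the target of an eavesdropper with no side information.
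- (E2) One eavesdropper knows $x,xy$ and targets $\mathcal A=\{w,z,s,t\}$.

**Theorem 1.** *There are absolute constants $c,C,\epsilon_0>0$ such that the following hold for $I_0$, where $\log(1/0)=\infty$.*

*(a) For $n$-bit messages and $0\le\epsilon\le1/2$, there is a zero-error $\epsilon$-code of length $251n+O(\log 2n)$ whose key consists of at most $\min\{n,C\sqrt{n\log(1/\epsilon)}\}$ fair bits.*

*(b) For any message alphabets with $q=|\mathcal X_s|\ge2$ and any $0\le\epsilon\le\epsilon_0$, every $\epsilon$-code, of any length, satisfies*
$$H(Z)\ge c\min\bigl\{\log q,\ \sqrt{\log q\cdot\log(1/\epsilon)}\bigr\}.$$

*(c) If a $0$-code has a uniform key, that key takes at least $q=|\mathcal X_s|$ values.*

The converse uses the following proposition, proved in Section IV.

**Proposition 1.** *Let the law of $Y$ be a $\delta$-model of $I_0$. There are an integer $n$ with $2^n=(1+O(\delta))|\mathcal X_s|$ and $\mathbb F_2^n$-valued functions $P,Q$ of $Y$ such that $(P,Q)$ is almost uniform and*
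$$Y_x\equiv P,\qquad Y_{xy}\equiv P\circ Q.$$

*Proof of Theorem 1:*

**Achievability.** Receiver (R4) will lack the coordinates of $X_y$ at the zeros of a secret word. The key pads these coordinates so as to hide their number.

Fix $0\le k\le n$ and put $n_0=\lceil(n-k)/2\rceil$. Call a word *admissible* if its number of zeros lies in $[n_0,n_0+k]$, and let $p$ be the fraction of inadmissible words. Then $p\le2e^{-k^2/2n}$ and $1-p=\Omega(n^{-1/2})$. If $k=n$, then $p=0$.

In the spirit of Knuth's balancing [15], choose shifts $g_0,g_1,\dots\in\mathbb F_2^n$ successively. By averaging, $g_j$ can be chosen to make admissible all but a fraction $p$ of the words that no earlier shift makes admissible. Let $J$ be the first index for which $a=X_x+g_J$ is admissible. Then $\Pr(J\ge j)\le p^j$. So $J$ takes $O(n^{3/2})$ values and has mean at most $p/(1-p)$, which gives
$$H(J)\le h(p)/(1-p).\tag{2}$$

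The sender broadcasts:

- the index $J$;
- $\Delta_f=X_f+f(a,X_y,X_z,X_s,X_t)$, evaluated coordinatewise, for the 250 elements $f\in\mathcal V\setminus\{0,x,y,z,s,t\}$;
- a word $\Delta_w$ of length $n_0+k$, consisting of the coordinates of $X_w+X_y$ at the zeros of $a$, followed by at most $k$ key bits.

Given the broadcast, each $X_f$ equals $f(a,X_y,X_z,X_s,X_t)$ plus a known word. Hence (R1) and (R2) decode. So does (R3), because $l(m'+l(m+m'))=lm$. Receiver (R4) obtains $a\circ X_y$ from $X_{xy}$, and the rest of $X_y$ from $\Delta_w$ and $X_w$.

Let $X^0=(X_x,X_y,X_z,X_s,X_t)$. The words $\Delta_f,\Delta_w$ are jointly uniform and independent of $X^0$. Given the broadcast, each (E1) target is a bijective image of $X^0$. Its leakage is therefore $H(J)$.

The view of (E2) is equivalent to $(X_x,a\circ X_y,\Delta_w,(\Delta_f)_f)$. The last component is independent of $(X^0,X_w,Z)$. Given $(X_x,X_{\mathcal A})$, the unforced bits of $a\circ X_y$ and the bits of $\Delta_w$ are jointly uniform, since they use distinct bits of $(X_y,Z)$. So (E2) learns nothing.

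Taking $k=\min\{n,\lceil C'\sqrt{n\log(1/\epsilon)}\rceil\}$ in (2), with $C'$ large, proves (a).

**Converse.** As $X$ is uniform, $\Pr(X_{\rm b}=\sigma\mid X=\omega)$ is proportional to $\mu_\sigma(\omega)$ for fixed $\sigma$. It is thus at most $\mu_\sigma(\omega)/\max\mu_\sigma$, and
$$H(Z)\ge H(X_{\rm b}\mid X)\ge\mathbb E\log\frac{\max\mu_{X_{\rm b}}}{\mu_{X_{\rm b}}(X)}.\tag{3}$$

Fix $\sigma$ satisfying (1). Let $\mu=\mu_\sigma$, $Y\sim\mu$, and $\delta=\sqrt{\kappa\epsilon}$. Apply Proposition 1, noting that $n\ge\frac12\log q$, and put
$$\psi(Y)=(Y_{\mathcal A},P,P\circ Q).$$
By (R4), $Y_y\preceq\psi(Y)$. Then (R1) and (R2) give $Y\preceq\psi(Y)$. By (E2), the law of $\psi(Y)$ is within $O(\delta)$ of
$$\nu(y_{\mathcal A},a,b)=\frac{2^{-n-|a|}}{|\mathcal X_{\mathcal A}|}\qquad(\text{for } a\circ b=b).$$

Hence $\psi$ is injective on a set of $\mu$-measure $1-O(\delta)$, and $\sum|\mu(\omega)-\nu(\psi(\omega))|=O(\delta)$ over that set. It follows that, with probability $1-O(\delta)$,
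$$\bigl|\log\mu(Y)+\log|\mathcal X_{\mathcal A}|+n+|P|\bigr|\le1/8.\tag{4}$$

The standard binomial estimate gives $\Pr(\mathrm{Bin}(n,\frac12)\le n/2-\tau)\ge\Omega(e^{-O(\tau^2/n)})$ for $0\le\tau\le n/2$. Take
$$\tau=c'\min\{n,\sqrt{n\log(1/\delta)}\}$$
with $c'$ small. This tail probability is then positive and $\Omega(\sqrt\delta)$, so it exceeds the $O(\delta)$ exceptional probabilities. Thus some outcome satisfying (4) has $|P|\le n/2-\tau$.

Also, with probability at least $1/3$, $Y$ satisfies (4) and $|P|\ge n/2$. The two weights are integers, so they differ by at least $\max\{1,\tau\}$. Therefore
$$\mathbb E\log\frac{\max\mu}{\mu(Y)}\ge\frac13\Bigl(\max\{1,\tau\}-\frac14\Bigr)\ge\frac\tau4 .$$
Since (1) holds with probability at least $1/2$, (3) proves (b).

If $\epsilon=0$, then $2^n=q$ and $\mu(Y)=\nu(\psi(Y))$ exactly. The weights $0$ and $n$ both occur, so two positive values of $\Pr(X_{\rm b}=\sigma\mid X=\omega)$ have ratio $q$. With a uniform key on $K$ values, both lie in $[1/K,1]$. This proves (c). ∎

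*Remark 1:* With $k=0$, (2) gives a deterministic zero-error code with leakage $\frac12\log n+O(1)$. Part (b) bounds the leakage of such codes below by a positive constant. We do not determine its order between these bounds.

*Remark 2:* No receiver wants $w$, but this is inessential. Add a message $w'$ and two receivers, each knowing one of $w,w'$ and wanting the other. The sender appends $X_w+X_{w'}$, and the converse is unchanged.

## IV. The Structure of the Posteriors

We first recover an addition on the alphabets, and then a multiplication. The first lemma is a stability statement of a known kind for Latin squares; see Gowers and Long [16] and the work discussed there. We include a proof because we need errors linear in $\delta$.

**Lemma 1.** *Let random variables $A,A'\in\Omega_1$, $B,B'\in\Omega_2$, $C,C'\in\Omega_3$ and a map $*:\Omega_1\times\Omega_2\to\Omega_3$ satisfy*
$$A*B\approx A'*B'\approx C,\qquad A*B'\approx A'*B\approx C',$$
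*as well as $A\preceq(B,C)$ and $B\preceq(A,C)$. Suppose that $(A,C,C')$, $(B,C)$, and the four pairs in $\{A,A'\}\times\{B,B'\}$ are almost uniform. Then, for some $n$, there are near-bijections $\alpha,\beta,\gamma$ from $\Omega_1,\Omega_2,\Omega_3$ to $\mathbb F_2^n$ with $\alpha(a)+\beta(b)=\gamma(a*b)$ for almost all $(a,b)$.*

*Proof:*

**Almost commuting involutions.** Conditioning on a typical $C$, or on a typical $A$, and using (F1), we see that the three alphabets have equal sizes up to a factor $1+O(\delta)$. After applying a near-bijection, we may assume $|\Omega_2|=|\Omega_1|$.

For each $c$, restrict the decoder of $B$ from $(A,c)$ to the points where the decoder of $A$ inverts it. Extend this restriction to a bijection $\lambda_c:\Omega_1\to\Omega_2$. Then $B\approx\lambda_C(A)$, so $\lambda_{a*b}(a)=b$ for almost all $(a,b)$. Applying this to the four pairs shows that $\lambda_{C'}^{-1}\lambda_C$ exchanges $A$ and $A'$ with probability $1-O(\delta)$.

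Let $d$ be the normalised Hamming distance on permutations of $\Omega_1$; it is invariant under left and right multiplication. Below, $a,c,c'$ are independent and uniform. We have $\mathbb E\,d((\lambda_{c'}^{-1}\lambda_c)^2,1)=O(\delta)$. Fix a typical value $c_1$ of $c'$, and put $\pi_c=\lambda_{c_1}^{-1}\lambda_c$. Both $\pi_c^2$ and $(\pi_{c'}^{-1}\pi_c)^2$ are at mean distance $O(\delta)$ from $1$. Hence
$$\mathbb E\,d(\pi_c\pi_{c'},\pi_{c'}\pi_c)=O(\delta).$$
Moreover, $(a,\pi_ca)$ is almost uniform.

**Two separation properties.** For a permutation $g$, put $\|g\|=\mathbb E_c\,d(g\pi_c,\pi_cg)$. This is subadditive and invariant under inversion, and $\mathbb E\|\pi_c\|=O(\delta)$.

If $g$ fixes $a$ but not $\pi_ca$, then $g\pi_ca\ne\pi_cga$. So the fraction $p$ of fixed points of $g$ satisfies $p(1-p)\le\|g\|+O(\delta)$. Applied to $g^{-1}g'$, this gives
$$d(g,g')\le\tfrac12\ \Longrightarrow\ d(g,g')\le2(\|g\|+\|g'\|)+O(\delta).\tag{5}$$

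Call $a$ *good for* $g$ if the law of $\pi_ca$ is within $0.1$ of uniform and $\Pr_c(g\pi_ca\ne\pi_cga)\le0.1$. All but a fraction $10\|g\|+O(\delta)$ of the points are good for $g$. If $ga=g'a$ at a point good for both, then $g$ and $g'$ agree at $\pi_ca$ with probability at least $0.8$. Thus
$$ga=g'a\text{ at a point good for both}\ \Longrightarrow\ d(g,g')\le0.3.\tag{6}$$

**The group.** On $\{g:\|g\|\le10^{-3}\}$, the relation $d\le1/2$ is an equivalence relation by (5). Let $\Gamma$ be the set of classes. We claim that each class $\xi$ has a representative $r_\xi$ with $\|r_\xi\|=O(\delta)$.

Choose a set of at least nine tenths of the values $c$ on which $\|\pi_c\|=O(\delta)$, and let $g\in\xi$. Consider the pairs $(a,g\pi_ca)$ with $c$ in this set and $a$ good for $g\pi_c$. They cover more than $0.8$ of $\Omega_1^2$, because $(a,g\pi_ca)$ is almost uniform. The same holds with $1$ in place of $g$, so the two sets of pairs meet. By (6), $d(g,\pi_{c'}\pi_c^{-1})\le0.3$ for some $c,c'$ in the chosen set. This proves the claim.

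Define $\xi\zeta$ to be the class of $r_\xi r_\zeta$. By (5),
$$d(r_\xi r_\zeta,r_{\xi\zeta})=O(\delta)\quad\text{for all }\xi,\zeta\in\Gamma.$$
The product is therefore associative. The class of $1$ is an identity, and the class of $r_\xi^{-1}$ inverts $\xi$. So $\Gamma$ is a finite group.

Let $\gamma(c)$ be the class of $\pi_c$ when this is defined, and the identity otherwise. By (5), $\mathbb E\,d(\pi_c,r_{\gamma(c)})=O(\delta)$.

**The labels.** Put $o(\xi)=r_\xi a_0$, where $a_0$ is typical in the following respects:

- $a_0$ is good for $r_\xi$ for almost all $\xi$;
- $\pi_ca_0$ is almost uniform and equals $o(\gamma(c))$ for almost all $c$;
- $r_{\gamma(c)}o(\xi)=o(\gamma(c)\xi)$ for almost all $(c,\xi)$.

By the first property and (6), $o$ is injective on almost all of $\Gamma$. By the second, its image is almost all of $\Omega_1$. So $o$ is a near-bijection; let $\alpha$ be its near-inverse. The third property then gives
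$$\alpha(\pi_ca)=\gamma(c)\alpha(a)\quad\text{for almost all }(a,c).$$

As $(a,\pi_ca)$ is almost uniform, so is $\gamma(c)$. Since $|\Gamma|=(1+O(\delta))|\Omega_3|$, the map $\gamma$ is a near-bijection. Also, $\gamma(c)^2=1$ for almost all $c$. A finite group in which more than three quarters of the elements square to $1$ is isomorphic to some $\mathbb F_2^n$. Taking $\beta=\alpha\lambda_{c_1}^{-1}$ completes the proof. ∎

**Lemma 2.** *In a $\delta$-model of $I_0$, there are an integer $n$ with $2^n=(1+O(\delta))|\mathcal X_s|$ and $\mathbb F_2^n$-valued functions $\Phi_f$ of $Y$, for $f\in\mathcal F$, such that $(\Phi_x,\Phi_y,\Phi_z)$ is almost uniform and*
$$\Phi_{f+g}\approx\Phi_f+\Phi_g,\qquad \Phi_f\equiv Y_f\quad(f\ne0).$$

*Proof:* Put $T=(Y_x,Y_y,Y_z)$. By (R1) and (R2), $Y_f\preceq T$ for all non-zero $f\in\mathcal F$. Let $e,e'$ be distinct elements of $\{s,t,s+t\}$. By (E1), $(T,Y_{e+f},Y_{e'+g})$ is almost uniform for all $f,g\in\mathcal F$.

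Fix a typical value $T_0$. Given $T=T_0$, the variables $Y_{e+f}$ and $Y_e$ are almost uniform and equivalent, by (R1). By (F1), there are near-bijections $\rho_{e+f}:\mathcal X_{e+f}\to\mathcal X_e$ with $\rho_{e+f}(Y_{e+f})\approx Y_e$ given $T=T_0$. Take $\rho_e$ to be the identity, and put $Y'_{e+f}=\rho_{e+f}(Y_{e+f})$.

Let $*$ be the decoder of $s+t$ from $s,t$. Let $\theta$ be the decoder of $s+t+f+g$ from $s+f,t+g$. Conditioning on $T=T_0$ shows that
$$\rho_{s+t+f+g}(\theta(a,b))=\rho_{s+f}(a)*\rho_{t+g}(b)$$
for almost all $(a,b)$. The pair $(Y_{s+f},Y_{t+g})$ is also almost uniform without conditioning. Hence, unconditionally,
$$Y'_{s+t+f+g}\approx Y'_{s+f}*Y'_{t+g}.\tag{7}$$

By (7), (R1), and (E1), Lemma 1 applies to
$$(A,A',B,B',C,C')=(Y_s,Y'_{s+x},Y_t,Y'_{t+x},Y_{s+t},Y'_{s+t+x}).$$
Put $\Phi_{s+f}=\alpha(Y'_{s+f})$, $\Phi_{t+f}=\beta(Y'_{t+f})$, and $\Phi_f=\Phi_{s+f}+\Phi_s$. Comparing (7) for $(f,g)$ and for $(f+g,0)$ gives
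$$\Phi_{s+f}+\Phi_{t+g}\approx\Phi_{s+f+g}+\Phi_t .$$
The case $f=0$ gives $\Phi_g\approx\Phi_{t+g}+\Phi_t$. The general case then gives additivity. Applying (E1) to $(s,t,s+x,s+y,s+z)$ shows that $(\Phi_x,\Phi_y,\Phi_z)$ is almost uniform.

Finally, $(\Phi_f,Y_f)\preceq(Y_s,T)$, so $Y_t$ is free of this pair. Since $\Phi_f\preceq(Y_t,Y_f)$, (F2) gives $\Phi_f\preceq Y_f$. Then $Y_s$ is also free of the pair, and $Y_f\preceq(Y_s,Y_{s+f})\preceq(Y_s,\Phi_f)$. By (F2), $Y_f\preceq\Phi_f$. ∎

*Proof of Proposition 1:* Take the $\Phi_f$ of Lemma 2. Throughout, $l\in\{x,y,x+y\}$.

**Multiplication is affine in each factor.** Complete $l$ to a basis $(l,m,m')$ of $\mathcal L$. We have $\Phi_{lm}+\Phi_{lm'}\approx\Phi_{l(m+m')}$. By (R2), given $\Phi_l$, these three terms are approximately functions of $\Phi_m$, $\Phi_{m'}$, and $\Phi_m+\Phi_{m'}$, respectively. Apply (F4) for each value of $\Phi_l$, and average. We obtain a matrix $E_l$, depending only on $\Phi_l$, with
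$$\Phi_{lm}+E_l\Phi_m\preceq\Phi_l,\tag{8}$$
and likewise for $m'$ and $m+m'$. Since $l(m+l)=lm+l$, (8) holds for every $m\in\mathcal L\setminus\{0,l\}$.

Adding (8) for $m=z$ and the three values of $l$ gives
$$(E_x+E_y+E_{x+y})\Phi_z\preceq(\Phi_x,\Phi_y).$$
A non-zero matrix applied to a uniform vector takes no value with probability above $1/2$. Hence $E_x+E_y\approx E_{x+y}$. By (F4), there are a linear matrix-valued map $D$ and constant matrices $N_l$ with
$$E_l\approx D(\Phi_l)+N_l,\qquad N_x+N_y=N_{x+y}.$$

**The matrices are commuting projections.** By (R3) and (8),
$$E_l\Phi_m\preceq\bigl(\Phi_l,\ E_l\Phi_m+(1+E_l)\Phi_{m'}\bigr).$$
For a fixed matrix $E$ and independent uniform $b,b'$, the vector $Eb$, given $Eb+(1+E)b'$, is uniform on a coset of $\operatorname{im}E\cap\operatorname{im}(1+E)$. For $E=E_l$, this intersection must therefore be zero with probability $1-O(\delta)$. It contains the image of $E_l(1+E_l)$, so $E_l^2\approx E_l$. By (F3), $D(a)+N_l$ is idempotent for every $a$.

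For all $a,b$, the matrices $D(a)+N_x$, $D(b)+N_y$, and their sum are idempotent. In characteristic two, this forces the first two to commute. Taking differences shows that all the matrices $D(a),N_x,N_y$ commute. Commuting idempotents are simultaneously diagonalisable. After a change of basis, we may assume that all these matrices are diagonal.

**Identifying $D$.** Let $l,m$ be distinct elements of $\{x,y,x+y\}$. Using (8) in both orders gives functions $g,g'$ with
$$\Phi_{lm}\approx(D(\Phi_l)+N_l)\Phi_m+g(\Phi_l)\approx(D(\Phi_m)+N_m)\Phi_l+g'(\Phi_m).$$
Fixing a typical value of either argument shows that $g$ and $g'$ agree with affine maps at almost all points. Replace them by those maps. By (F3), the last two expressions then agree identically. Setting the value of $\Phi_m$ to zero gives $g(a)=N_ma+g'(0)$. Thus
$$\Phi_{lm}\approx D(\Phi_l)\Phi_m+N_l\Phi_m+N_m\Phi_l+\text{const}.\tag{9}$$

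Add (9) for $(x,y)$ and for $(x,x+y)$. Since $xy+x(x+y)=x$, we get $\Phi_x\approx D(\Phi_x)\Phi_x+\text{const}$. By (F3) and evaluation at zero, $D(a)a=a$ for all $a$.

The $i$th diagonal entry of $D(a)$ is therefore a linear functional that equals $1$ whenever $a_i=1$. Such vectors span $\mathbb F_2^n$, so the functional is $a_i$. Hence $D(a)=\operatorname{diag}(a)$.

Write $N_x=\operatorname{diag}(a_0)$ and $N_y=\operatorname{diag}(b_0)$, and put $P=\Phi_x+a_0$ and $Q=\Phi_y+b_0$. Then (9) reads $\Phi_{xy}\approx P\circ Q+\text{const}$, and Lemma 2 completes the proof. ∎

## V. An Instance That Requires Dice

For perfect secrecy, the key's distribution can matter as well as its size.

**The instance $I_1$:** Add to $I_0$ two messages $u,v$, and

- a receiver that knows $u$ and wants $xy$;
- a receiver that knows $xy,v$ and wants $x$;
- an eavesdropper that knows $v$ and targets $u$.

**Theorem 2.** *Let all messages of $I_1$ be bit strings, with $X_s$ of length $n\ge1$. If a $0$-code has a key uniform on $K$ values, then $3^n$ divides $K$. When $X_u$ has $2n$ bits and the other messages have $n$ bits, there is a $0$-code with a uniform key on $K=3^n2^{7n}$ values.*

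*Proof:*

**Converse.** Let $Y\sim\mu_\sigma$. Proposition 1 applies with $\delta=0$ to the messages of $I_0$. As $P\circ Q$ is a function of $Y_u$, it is independent of $Y_v$. Also, $P=g(P\circ Q,Y_v)$ for some function $g$. Therefore
$$\Pr\bigl(g(\mathbf 0,Y_v)=\mathbf 1\bigr)=\Pr(P=\mathbf 1\mid P\circ Q=\mathbf 0)=3^{-n}.$$
The pairs (message tuple, key) encoded to $\sigma$ are equally likely, so their number is a multiple of $3^n$. Summing over $\sigma$ shows that $3^n$ divides $K\prod_i|\mathcal X_i|$. The product is a power of two.

**Achievability.** It suffices to treat $n=1$ and repeat. Draw independent fair bits $u_1,u_2,b,b',z,s,t$ and an independent bit $v$ with $\Pr(v=1)=1/3$. Put
$$(x,y)=\begin{cases}(1,1),&u_1u_2=1,\\ (v,(1+v)b),&u_1u_2=0,\end{cases}\qquad w=xb'+(1+x)y.$$
Then $(x,y)$ is uniform, $xy=u_1u_2$, $x=\max\{xy,v\}$, and $y=xy+(1+x)w$. Moreover, $w$ is uniform and independent of $(x,xy)$.

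So the vector $Y$ consisting of $u=(u_1,u_2)$, $v$, $w$, and the values of the non-zero functions in $\mathcal V$ is a $0$-model. The sender broadcasts $X+Y$. Every posterior is a translate of the law of $Y$, so this is a $0$-code. ∎

## VI. Mapping from Joint Security to Individual Security

In the model of [5], an eavesdropper knows one set of messages from a given family. It must learn nothing about *each single message* outside that set. The instance $I_0$ does not have this form, so we map an arbitrary instance $I$ to an instance $I'$ that does.

**The mapping:**

- Replace each message $X_i$ by a pair of messages $(U_i,U'_i)$ on the same alphabet.
- A receiver that knew $X_{\mathcal H}$ and wanted $X_{\mathcal W}$ now knows the pairs indexed by $\mathcal H$ and $U_{\mathcal W}$. It wants $U'_{\mathcal W}$.
- For each $i$, the family contains the set of all pairs except the $i$th.
- For each $r$, order $\mathcal A_r$. For $i\in\mathcal A_r$, let $\mathcal D_{r,i}$ consist of $\mathcal B_r$ and the predecessors of $i$ in $\mathcal A_r$. The family contains the set made up of $U_i$ and the pairs indexed by $\mathcal D_{r,i}$.

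**Theorem 3.** *An $\epsilon$-code for $I$ yields an $\epsilon$-code for $I'$. An $\epsilon$-code for $I'$ yields a $\kappa|\mathcal S|^2\epsilon$-code for $I$, where $\kappa$ and $\mathcal S$ refer to $I$. Both translations keep the key and the length.*

*Proof:*

**From $I$ to $I'$.** View the alphabets as cyclic groups, and encode $X_i=U_i+U'_i$. The receivers decode as before and subtract $U_i$.

Either member of a pair is independent of $X$, $Z$, and the other pairs taken together. So nothing leaks about a member of a pair that the eavesdropper does not touch. The only other target is $U'_i$ in the last item of the mapping. By the chain rule, its leakage is
$$I(X_i;X_{\rm b},X_{\mathcal D_{r,i}})\le I(X_{\mathcal A_r};X_{\rm b},X_{\mathcal B_r})\le\epsilon .$$

**From $I'$ to $I$.** Write $\mathcal D=\mathcal D_{r,i}$. We have
$$H(U'_i\mid X_{\rm b},U_i,U_{\mathcal D},U'_{\mathcal D})\ge\log|\mathcal X_i|-\epsilon .$$
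Add the remaining $U_j$ to the conditioning one at a time. Each step lowers the entropy by at most $I(U_j;X_{\rm b},\text{all pairs except the }j\text{th})\le\epsilon$. Summing over $i\in\mathcal A_r$ gives
$$H(U'_{\mathcal A_r}\mid X_{\rm b},U_{\mathcal S},U'_{\mathcal B_r})\ge\log|\mathcal X_{\mathcal A_r}|-|\mathcal S|^2\epsilon .$$
Each fixed value of $U_{\mathcal S}$ gives a code for $I$ with messages $U'_i$. By Markov's inequality, one of these is a $\kappa|\mathcal S|^2\epsilon$-code. ∎

Theorems 1 and 3 give the following answer to the question in [5, Sec. VI].

**Corollary 1.** *In the model of [5], there is an instance with 512 messages that has a secure code over $\mathbb F_2$ with one fair key bit, but no deterministic secure code of any length over any common alphabet of size at least two.*

## VII. Mapping from Arbitrary Keys to Short Keys

We now bound the key for an arbitrary instance. We use the strong functional representation lemma of Li and El Gamal [17]. For finite-valued $U,V$, it provides a finite-valued $Z'$, independent of $U$, such that $V$ is a function of $(U,Z')$ and
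$$I(U;Z'\mid V)\le\log(I(U;V)+1)+4.$$
The second construction below is a truncated and rounded likelihood encoder [18].

**Theorem 4.** *Suppose that an instance has an $\eta$-code of length $\ell$, and let $N=\sum_i\log|\mathcal X_i|\ge1$.*

*(a) There is a deterministic code with the same alphabets and length, error at most $\kappa\eta$, and leakage at most $\kappa(\eta+\log(\ell+1)+4)$.*

*(b) For $m\ge1$ and $0<\epsilon\le1/2$, there is a code for the alphabets $\mathcal X_i^m$ whose key consists of*
$$k=O\Bigl(N\bigl(\sqrt{m\log(1/\epsilon)}+\log(1/\epsilon)\bigr)\Bigr)$$
*fair bits, where the implied constant is absolute. Its length is at most $m(\ell+1)+k$, its error at most $2\kappa m\eta$, and its leakage at most $2\kappa m\eta+\epsilon$.*

*Proof:*

**Part (a).** Apply the lemma to $(X,X_{\rm b})$. Then
$$I(X_{\mathcal A_r};X_{\rm b},X_{\mathcal B_r}\mid Z')\le\eta+I(X;Z'\mid X_{\rm b})\le\eta+\log(\ell+1)+4.$$
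Fix a value of $Z'$ by Markov's inequality.

**Part (b).** Codewords of probability below $2^{-\ell-1}$ have total probability below $1/2$. So some $\sigma$ of probability at least $2^{-\ell-1}$ satisfies (1) with $\eta$ in place of $\epsilon$. Its posterior $\mu$ has entropy $H\ge N-\ell-1$. The product law $\mu^m$ satisfies $\mathrm{err}(\mu^m)\le\kappa m\eta$ and $L_r(\mu^m)\le\kappa m\eta$.

Let $\theta=c\epsilon^2$, with $c$ a small absolute constant. For $Y\sim\mu$, we have $\Pr(-\log\mu(Y)>N+j)\le2^{-j}$. By Bernstein's inequality for subexponential variables, the set
$$\mathcal T=\{\omega:|\log\mu^m(\omega)+mH|\le\tau\}$$
has measure at least $1-\theta$ for some $\tau=O(N(\sqrt{m\log(1/\theta)}+\log(1/\theta)))$.

Put $a(\omega)=2^{mH-\tau}\mu^m(\omega)$ on $\mathcal T$, and $a=0$ elsewhere. The non-zero values of $a$ lie in $[2^{-2\tau},1]$. Its mean $\bar a$ over all $2^{mN}$ tuples is at least $2^{-m(\ell+1)-\tau-1}$.

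View each alphabet as a group. Put $\Lambda=3(mN+1)/\theta^2$, and draw $M=\lceil\Lambda/\bar a\rceil$ independent uniform tuples $g_j$. By the Chernoff and union bounds, some choice satisfies
$$\Bigl|\sum_ja(\omega-g_j)-M\bar a\Bigr|\le\theta M\bar a\quad\text{for every }\omega.$$

On input $\omega$, the sender broadcasts $j$ with probability proportional to $a(\omega-g_j)$. Every positive probability is at least $2^{-2\tau}/(4\Lambda)$. Let $k=\lceil2\tau+\log(4\Lambda/\theta)\rceil$. Round these probabilities up or down to multiples of $2^{-k}$, keeping the sum equal to one and the zeros unchanged. Each changes by a factor within $1\pm\theta$. The encoder now uses $k$ fair bits, and $\log M\le m(\ell+1)+k$.

Translation changes neither $\mathrm{err}$ nor $L_r$. After translation by $-g_j$, each posterior $\mu'$ satisfies $(1-\theta')\mu'\le\mu^m$ for some $\theta'=O(\theta)$. So $\mu^m$ is a mixture with weight $1-\theta'$ on $\mu'$. Revealing the mixture indicator lowers a conditional entropy by at most $h(\theta')$. Hence
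$$(1-\theta')\,\mathrm{err}(\mu')\le\mathrm{err}(\mu^m),\qquad(1-\theta')L_r(\mu')\le L_r(\mu^m)+h(\theta').$$
For $c$ small, $\theta'\le1/2$ and $2h(\theta')\le\epsilon$. This gives the stated bounds. ∎

*Remark 3:* Suppose that a fixed instance has a $0$-code for one-bit messages. For $n$-bit messages, repetition needs key entropy $O(n)$. Together with part (b), this gives zero-error $\epsilon$-codes with key entropy $O(\min\{n,\sqrt{n\log(1/\epsilon)}\})$ for all $\epsilon\le1/2$. So $I_0$ attains the largest possible order among these instances.

*Remark 4:* Consider a sequence of codes with $\ell\to\infty$, convergent finite rates $\log|\mathcal X_i|/\ell$, and vanishing error. If the leakage is $o(\ell)$, the proof of part (a), with error and leakage tracked separately, gives deterministic codes with the same properties. If error and leakage are at most $\eta\to0$, apply part (b) with $\epsilon=1/m$ and $m\to\infty$ so slowly that $m\eta\to0$. The same rates are then achieved with vanishing error, leakage, and key rate. By Theorem 1, this key of vanishing rate cannot in general be removed.
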